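\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\pos}[1]{\left[#1\right]^+}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Exact Limits of Flow Isolation in Feed-Forward Networks of Weighted~Round-Robin Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted round robin (WRR) is meant to shield regulated flows from unregulated ones. With variable packet sizes, the guarantees of generalized processor sharing (GPS) do not carry over to it. We determine which isolation remains, for WRR and its interleaved variant.

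First, we give a necessary and sufficient condition for a flow to have finite worst-case delay in a feed-forward network. Servers offer rate-latency strict service curves and may be arbitrarily faster. Each source is token-bucket constrained or unconstrained, and flows with equal packet size bounds may share a FIFO queue. The condition is checked by sorting the queues of each server.

Second, we find the weight that protects a flow whatever the weights of the other constrained flows are. Here we assume per-flow queues, equal server rates, one weight per flow, and a bound on the quanta of the unconstrained traffic. Let $\rho<1$ bound the constrained load and $\theta$ the ratio of maximum to minimum packet size. At one server, the factor $(1-\rho)^{-1}$ known from GPS becomes $(1-\rho)^{-\theta}$, and this is sharp. As the depth of the network increases, the sharp factor stays bounded if $\theta\rho<1$, grows linearly if $\theta\rho=1$, and grows exponentially, with an explicit base, if $\theta\rho>1$.
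\end{abstract}

\section{Introduction}

Weighted round robin (WRR) \cite{KSC91} lets queue $j$ send up to $w_j$ packets per round. Its interleaved variant (IWRR) spreads these transmissions over the round. Neither needs to know the size of a packet, in contrast to deficit round robin (DRR) \cite{SV95}. A main purpose of such schedulers is \emph{isolation}: a flow that keeps its traffic contract should have bounded delay, even if best-effort or faulty sources send without limit.

For generalized processor sharing (GPS), the fluid ideal behind round robin, isolation is well understood. The worst case occurs when all sources become greedy at once, and this yields the best-possible leftover service curve \cite{PG93,BL18}. The same form of curve holds for bandwidth-sharing policies such as DRR \cite{Bou21}. For WRR and IWRR, the best-possible curves are known when nothing is assumed about the cross-traffic \cite{BBLC18,TLB21}.

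Constantin, Nikolaus, and Schmitt \cite{CNS22} proposed to transfer the GPS formula to (I)WRR under constrained cross-traffic. With variable packet sizes, the transfer is not valid. Their erratum \cite{CNSerr} and Bouillard \cite{BouImp} give corrected, weaker guarantees. To our knowledge, these come without matching lower bounds. They leave open whether the loss relative to GPS is a modest artifact of the analysis or a property of the scheduler, and what happens to it in a network.

We show that it is a property of the scheduler and that it can be arbitrarily large. An unconstrained flow makes the rounds long. A constrained flow that sends small packets then falls behind and accumulates a backlog. If it switches to large packets, it acts for a while like a second unconstrained flow, and the rounds get longer still. Now a third flow can fall behind, and so on. Each affected flow carries the disturbance to its next server. Our results describe this cascade exactly.

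\begin{enumerate}
\item \emph{An exact criterion} (Theorem~\ref{thm:criterion}). We characterize the flows with finite worst-case delay in every feed-forward (I)WRR network with rate-latency strict service curves and token-bucket or unconstrained sources. Routes, weights, and server rates are arbitrary, and servers may be overloaded. Flows may share FIFO queues if they have the same packet size bounds. As usual in network calculus, a server may be arbitrarily faster than its service curve.

\item \emph{A sharp isolation threshold} (Theorem~\ref{thm:law}). Assume per-flow queues, a common server rate $R$, one weight per flow, and $l^{\max}/l^{\min}\le\theta$ for each flow. At each server, let the constrained load be at most $\rho<1$, and let the unconstrained flows be entitled to at most $c_0$ bits per round. A flow of rate $r$ and weight $w$ has finite delay in all such networks of depth $h$ if
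\[
w\,l^{\min}\ \ge\ \frac{r}{R}\,c_0K_h ,
\]
where $K_h$ obeys an explicit recursion. For $\theta=1$ we have the GPS value $K_h=(1-\rho)^{-1}$. For $\theta>1$, the constant $K_h$ cannot be lowered, even for constant-rate servers, and
\[
K_1=\frac{1}{(1-\rho)^{\theta}},\qquad
\lim_{h\to\infty}K_h^{1/h}=\left(\frac{1-1/\theta}{1-\rho}\right)^{\theta-1}>1\quad\text{if }\theta\rho>1 .
\]

\item \emph{The optimal correction factor for the GPS formula} (Theorem~\ref{thm:curve} and Corollary~\ref{cor:sharp}). For token buckets and a rate-latency server, a term of the GPS formula that subtracts cross-traffic of load $\rho<1$ is valid for (I)WRR after multiplication by $(1-\rho)^{\theta-1}$ and an adjustment of the latency. No larger factor that depends only on $\rho$ and $\theta$ is valid when $\theta>1$.
\end{enumerate}

Section~\ref{sec:nc} recalls the notions we need from network calculus. Section~\ref{sec:sota} reviews earlier analyses and fixes the model. Section~\ref{sec:curves} derives the service curves, Section~\ref{sec:criterion} the criterion, and Section~\ref{sec:law} the threshold. Section~\ref{sec:num} evaluates the results on examples, and Section~\ref{sec:concl} concludes.

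\section{Network Calculus Background}
\label{sec:nc}

We use the standard framework of \cite{LBT01,BBLC18}. Let $A(t)$ and $D(t)$ be the numbers of bits that arrive at a queue and are transmitted from it in $[0,t)$. Both functions are left-continuous. We write $A(s,t)\coloneqq A(t)-A(s)$, and likewise $D(s,t)$. An interval $(s,t]$ is a \emph{backlogged period} if $A>D$ on it. A set used as a subscript denotes a sum, as in $D_S=\sum_{j\in S}D_j$.

\begin{defn}[Arrival Curve]
The process $A$ has arrival curve $\alpha$ if $A(s,t)\le\alpha(t-s)$ whenever $s\le t$. The \emph{token bucket} with rate $r$ and burst $b$ is $\gamma_{r,b}(t)=b+rt$.
\end{defn}

\begin{defn}[Strict Service Curve]
A queue, or an aggregate of queues, receives the strict service curve $\beta$ if $D(s,t)\ge\beta(t-s)$ on each of its backlogged periods. The \emph{rate-latency} curve is $\beta_{R,T}(t)=R\pos{t-T}$.
\end{defn}

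We need three standard facts \cite{LBT01}. If arrivals are bounded by $\gamma_{r,b}$ and receive the service curve $\beta_{R,T}$ with $r\le R$, the backlog is at most $b+rT$. Under FIFO, the delay is then at most $T+b/R$. Finally, if each packet of a flow with arrival curve $\gamma_{r,b}$ is delayed by at most $d$, the delayed flow has arrival curve $\gamma_{r,b+rd}$.

\section{State of the Art on (I)WRR and the Question of Isolation}
\label{sec:sota}

\subsection{Basics on (I)WRR}

A server has a finite set $\N$ of FIFO queues and a cyclic table in which queue $j$ owns $w_j\ge1$ slots. A pointer moves through the table. At a slot of $j$, the server transmits the first packet of $j$, or skips the slot in zero time if there is none. The pointer rests while the server is empty. WRR and IWRR are two particular tables, and all our results hold for every table. A \emph{round} is any run of $w_\N$ consecutive slot visits. A packet is \emph{waiting} if it has arrived and its transmission has not begun.

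Packets arrive whole, finitely many in any bounded interval. The server offers the strict service curve $\beta=\beta_{R,T}$ to the aggregate. It may work faster, even instantaneously. Arrivals at an instant are enqueued before the server's decisions at that instant.

Packets of queue $j$ have sizes in $[l_j^{\min},l_j^{\max}]$, with $l_j^{\min}>0$. We put
\[
a_j\coloneqq w_jl_j^{\min},\qquad c_j\coloneqq w_jl_j^{\max},
\]
and let $\theta\ge1$ satisfy $c_j\le\theta a_j$ for all $j$. The next inequality is from \cite{CNS22} for WRR and IWRR. We include a proof for general tables.

\begin{lem}[Pairwise Fairness]
\label{lem:fair}
If $(s,t]$ is a backlogged period of queue $j$, then $D_k(s,t)\le c_k\left(D_j(s,t)/a_j+1\right)$ for all $k\in\N$.
\end{lem}

\begin{proof}
The case $k=j$ is trivial. Take the run of slots from the first to the last packet that receives service in $[s,t)$, and remove an end slot if it belongs to $j$. Suppose that $p$ slots of $j$ remain. None of them is skipped, since $j$ would then be empty just after an instant of $[s,t)$. Hence $D_j(s,t)\ge p\,l_j^{\min}$. The run is shorter than $\lfloor p/w_j\rfloor+1$ rounds, so it has at most $w_k(p/w_j+1)$ slots of any $k\ne j$.
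\end{proof}

\subsection{Analysis under constrained cross-traffic}

Suppose that queue $k$ has arrival curve $\alpha_k$. The curve proposed in \cite{CNS22} for queue $i$ is the maximum, over all sets $M\ni i$, of
\begin{equation}
\label{eq:cns}
\frac{a_i}{a_i+c_{M\setminus\{i\}}}\pos{\beta(t)-\sum_{k\notin M}\alpha_k(t)-c_{M\setminus\{i\}}}.
\end{equation}
It charges the queues in $M$ by their weights and the others by their arrivals. However, the latter may already hold a backlog when the backlogged period of $i$ begins. For GPS and for bandwidth-sharing policies, this does no harm \cite{PG93,BL18,Bou21}. Those arguments need a single weight per queue, whereas Lemma~\ref{lem:fair} has two.

The corrected analyses therefore use wider classes of schedulers, called resource-segregating policies in \cite{CNSerr} and imperfect bandwidth-sharing policies in \cite{BouImp}. They are the closest earlier work to Section~\ref{sec:curves}. For DRR, iteratively refined service curves are given in \cite{TL22} and applied to networks in \cite{TBL22}.

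\subsection{The case of partly constrained networks}
\label{sec:model}

A \emph{feed-forward network} has finitely many servers and flows. The servers are numbered so that the route of each flow is increasing. Each server $e$ is as above, with its own queues, table, and curve $\beta_{R_e,T_e}$. The network starts empty, and a packet reaches its next server when its transmission ends.

At each server on its route, a flow is assigned to one queue. Every queue is used by some flow, and flows that share a queue have the same packet size bounds. A flow $f$ is either \emph{unconstrained}, or \emph{constrained} at its source by $\gamma_{r_f,b_f}$ with $r_f>0$ and $b_f\ge l_f^{\max}$.

\begin{defn}[Protected Flow]
A flow is \emph{protected} if the end-to-end delay of its packets is bounded, uniformly over all behaviors of sources and servers that the model admits.
\end{defn}

\section{New Strict Service Curves for (I)WRR}
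\label{sec:curves}

In this section we consider one server. For a queue $j$ with arrival curve $\alpha_j=\gamma_{r_j,b_j}$, $r_j>0$, we define the \emph{load} and the \emph{tolerance}
\[
\rho_j\coloneqq r_j/R,\qquad \lambda_j\coloneqq a_j/\rho_j .
\]
The tolerance is the largest round length, in bits, at which $j$ keeps up with its arrivals even if all its packets are small.

\begin{defn}[Closed Set]
Let $S\subseteq\N$ be such that all queues outside $S$ have token-bucket arrival curves, and put $\sigma(S)\coloneqq1-\rho_{\N\setminus S}$. The set $S$ is \emph{closed} if
\[
\lambda_j\,\sigma(S)\ge c_S\qquad\text{for all }j\notin S .
\]
If $\sigma(S)>0$, we write $L(S)\coloneqq c_S/\sigma(S)$.
\end{defn}

Thus $L(S)$ is the mean round length when the queues in $S$ fill their slots with large packets and the others are served at their arrival rates. The set $\N$ is closed, and every nonempty closed set has $\sigma(S)>0$.

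\begin{lem}[Closure]
\label{lem:closure}
Let $X\subseteq\N$. Let the queues outside $X$ have token-bucket arrival curves, and number them so that $\lambda_1\le\dots\le\lambda_m$. Put $X^{k}\coloneqq X\cup\{1,\dots,k\}$, and let $k^*\ge0$ be the least $k$ for which $X^k$ is closed.
\begin{enumerate}
\item The \emph{closure} $\cl(X)\coloneqq X^{k^*}$ is contained in every closed superset of $X$.
\item Assume $\sigma(X)>0$ and put $\bar L\coloneqq c_X\,\sigma(X)^{-\theta}$. Then $L(\cl(X))\le\bar L$, and $\lambda_k<\bar L$ for $1\le k\le k^*$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of 1]
Let $S\ne\N$ be a closed superset of $X$, and let $j$ be the least index outside $S$. Every $k$ in $E\coloneqq S\setminus X^{j-1}$ satisfies $c_k\ge\lambda_k\rho_k\ge\lambda_j\rho_k$. Therefore
\[
\lambda_j\,\sigma(X^{j-1})=\lambda_j\,\sigma(S)-\lambda_j\rho_E\ge c_S-c_E=c_{X^{j-1}}\ge0 .
\]
The same inequality follows for all larger tolerances. So $X^{j-1}$ is closed, and $X^{k^*}\subseteq X^{j-1}\subseteq S$.
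\end{proof}

\begin{proof}[Proof of 2]
Write $\sigma_k=\sigma(X^k)$ and $C_k=c_{X^k}$. For $1\le k\le k^*$, the set $X^{k-1}$ is not closed, which means $\lambda_k<C_{k-1}/\sigma_{k-1}$. Since $c_k\le\theta\lambda_k\rho_k$ and $\sigma_k=\sigma_{k-1}+\rho_k$, Bernoulli's inequality gives
\[
C_k\le C_{k-1}\left(1+\theta\frac{\rho_k}{\sigma_{k-1}}\right)\le C_{k-1}\left(\frac{\sigma_k}{\sigma_{k-1}}\right)^{\theta}.
\]
Hence $C_k/\sigma_k\le C_k/\sigma_k^\theta\le\bar L$ for $0\le k\le k^*$. Both claims follow.
\end{proof}

Sorting queues by weight over rate is the idea behind feasible orderings and partitions for GPS \cite{PG93,ZTK95}, and behind the local stability conditions of polling systems \cite{FJ94}. Here a queue enters the closure according to $a_j$ but then contributes $c_j$. As a result, each new member can lengthen the round.

\begin{thm}[Strict Leftover Service Curves]
\label{thm:curve}
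Let the server offer the strict service curve $\beta=\beta_{R,T}$. Let $\emptyset\ne M\subseteq\N$, let the queues in $H\coloneqq\N\setminus M$ have token-bucket arrival curves with $\rho_H<1$, and let $i\in\N$.
\begin{enumerate}
\item If $M$ is closed, queue $i$ receives the strict service curve
\begin{equation}
\label{eq:closedcurve}
\frac{a_i}{c_M}\pos{\beta(t)-\alpha_H(t)-L(M)} .
\end{equation}
\item Whether or not $M$ is closed, queue $i$ receives the strict service curve
\begin{equation}
\label{eq:curve}
(1-\rho_H)^{\theta-1}\,\frac{a_i}{c_M}\pos{\beta(t)-\alpha_H(t)-\frac{c_M}{(1-\rho_H)^{\theta}}} .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 1]
Write $\sigma=1-\rho_H$, $L=L(M)$, and $W=D_\N$. Let $(s,t]$ be a backlogged period of $i$, and let $t_0\le s$ be the last time up to $s$ at which the total backlog is zero. For $t_0\le u\le v\le t$, we have $W(u,v)\ge R(v-u-T)$, and thus
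\begin{equation}
\label{eq:workclock}
A_j(u,v)\le b_j+r_jT+\rho_jW(u,v),\qquad j\in H .
\end{equation}
We bound the function
\[
F(u)\coloneqq\sigma W(u,t)-D_M(u,t)=D_H(u,t)-\rho_HW(u,t),\qquad u\in[t_0,t].
\]
Fix $\varepsilon>0$ and choose $u$ with $F(u)\ge\sup F-\varepsilon$. For every $y\in[t_0,u]$,
\begin{equation}
\label{eq:past}
\sigma W(y,u)-D_M(y,u)=F(y)-F(u)\le\varepsilon .
\end{equation}

Let $j\in H$, and let $y\in[t_0,u]$ be the last time up to $u$ with $A_j(y)=D_j(y)$. Lemma~\ref{lem:fair} gives $D_M(y,u)\le c_M(D_j(y,u)/a_j+1)$. We insert this into \eqref{eq:past} and multiply by $\rho_j/\sigma$. Since $M$ is closed, $\rho_jL\le a_j$, and we obtain
\[
\rho_jW(y,u)\le D_j(y,u)+\rho_j(L+\varepsilon/\sigma).
\]
Together with \eqref{eq:workclock}, this yields
\[
D_j(u,t)\le A_j(y,t)-D_j(y,u)\le b_j+r_jT+\rho_jW(u,t)+\rho_j(L+\varepsilon/\sigma).
\]
Summing over $j\in H$ bounds $F(u)$. Letting $\varepsilon\to0$, we get $F(s)\le b_H+r_HT+\rho_HL$. With $W(s,t)\ge R(t-s-T)$, it follows that
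\begin{equation}
\label{eq:aggregate}
D_M(s,t)\ge R(t-s-T)-\alpha_H(t-s)-\rho_HL .
\end{equation}
Finally, $D_M(s,t)\le c_MD_i(s,t)/a_i+c_M$ by Lemma~\ref{lem:fair}, and $c_M+\rho_HL=L$.
\end{proof}

\begin{proof}[Proof of 2]
Apply Part~1 to $S=\cl(M)$. The resulting curve has rate $Ra_i/L(S)$ and latency
\[
\frac{RT+b_{\N\setminus S}+L(S)}{R\,\sigma(S)} .
\]
The curve \eqref{eq:curve} has the same form, with $c_M\sigma(M)^{-\theta}$, $b_H$, and $\sigma(M)$ in place of $L(S)$, $b_{\N\setminus S}$, and $\sigma(S)$. By Lemma~\ref{lem:closure}, its rate is no larger and its latency is no smaller.
\end{proof}

If $M$ is closed and contains $i$, we can also combine \eqref{eq:aggregate} with Lemma~\ref{lem:fair} for $k\ne i$ only. This shows that the term \eqref{eq:cns} is valid once $\rho_HL(M)$ is subtracted inside the bracket. So the rates proposed in \cite{CNS22} are correct for closed sets.

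\section{An Exact Criterion for Finite Delays}
\label{sec:criterion}

We return to the networks of Section~\ref{sec:model}. For the servers $e$ in increasing order, we define two sets of queues:
\begin{itemize}
\item $X_e$ consists of the queues of $e$ that carry an unconstrained flow, or a flow that uses a queue of $S_d$ at an earlier server $d$.
\item $S_e\coloneqq\cl(X_e)$. Here the rate of a queue outside $X_e$ is the sum of the source rates of its flows.
\end{itemize}
By Lemma~\ref{lem:closure}, each closure takes one sort and one scan. Bursts, latencies, and the order of the slots play no role.

\begin{thm}[Protected Flows]
\label{thm:criterion}
In a feed-forward network as defined in Section~\ref{sec:model}, a flow is protected if and only if it uses no queue of $S_e$ at any server $e$.

Moreover, suppose that the unconstrained flows are restricted to token buckets with burst $B$ and any fixed positive rates. As $B\to\infty$, the worst-case delay remains bounded for the flows that satisfy this condition, and is $\Omega(B)$ for all others.
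\end{thm}

\begin{proof}[Proof of sufficiency]
We show by induction on $e$ that all queues outside $S_e$ have bounded delay. The flows in such a queue are constrained and have so far used only queues with bounded delay. So they arrive at $e$ with token-bucket arrival curves of their original rates.

If $S_e\ne\emptyset$, the curve \eqref{eq:closedcurve} with $M=S_e$ gives each $j\notin S_e$ the rate $R_ea_j/L(S_e)\ge r_j$. Its delay is therefore bounded. If $S_e=\emptyset$, closedness says that the total load is at most $1$, so the total backlog is bounded. Each queue receives a strict service curve of positive rate, by \eqref{eq:closedcurve} with $M=\N$. Again the delay is bounded.

These bounds assume nothing about the unconstrained flows, so they do not depend on $B$.
\end{proof}

For necessity we construct scenarios from a few simple behaviors. A server is \emph{nominal} if it transmits at exactly its rate whenever it is nonempty. It is \emph{transparent} if it transmits everything it holds instantaneously. Switching between these modes respects the strict service curve. Building up a backlog and then releasing it at once is a standard device in tightness proofs; see, e.g., \cite{BJT10}.

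A flow $f$ \emph{streams} packets of size $l$ from time $t$ if it emits them at $t+l/r_f$, $t+2l/r_f$, and so on. For unconstrained flows we fix any $r_f>0$ for this purpose. Constrained flows will only stream, over disjoint intervals. Each of their packets of size $l$ then follows a silence of length at least $l/r_f$. Since $b_f\ge l_f^{\max}$, the arrival curve is respected. We call packets of minimum and maximum size \emph{small} and \emph{large}.

Below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the network, and not on the pointer positions. We prove the following statement by induction on $e$.

\begin{quote}
$(P_e)$ Let flow $f$ use a queue of $S_e$, let $N\ge1$, and let servers $1,\dots,e$ be empty. The sources and these servers can behave so that, after time $O(N)$ and $O(N)$ emitted packets, $N$ packets of $f$ are waiting at $e$.
\end{quote}

Fix $e$, assume $(P_d)$ for all $d<e$, and write $R=R_e$. Server $e$ is nominal throughout. Earlier servers are transparent unless stated otherwise. For a set $S$ of queues of $e$, call a state \emph{$(S,N)$-loaded} if
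\begin{itemize}
\item all servers before $e$ are empty,
\item no queue of $e$ outside $S$ has a waiting packet, and
\item each queue in $S$ has at least $N$ waiting packets, of which the first $N$ are large.
\end{itemize}

\begin{lem}[One Step of the Cascade]
\label{lem:step}
There is an integer $\kappa\ge1$ with the following property. Let $N\ge1$ and $S\not\supseteq S_e$. From any $(S,\kappa N)$-loaded state, one can reach an $(S',N)$-loaded state with $S'\supsetneq S$, in time $O(N)$ and with $O(N)$ emitted packets.
\end{lem}

\begin{proof}
We use two phases and a parameter $P$. Each phase takes time $O(P)$ and emits $O(P)$ packets, with constants independent of $\kappa$. We assume for now that the queues in $S$ do not run out of their initial large packets.

\emph{Phase 1} produces $P$ waiting packets, of any sizes, in some queue outside $S$. It ends with all earlier servers empty. There are two cases.

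(a) Some $q\in X_e$ is not in $S$. If $q$ carries an unconstrained flow, this flow waits one time unit and emits $P+1$ packets at once. Otherwise $q$ carries a flow $f$ that uses a queue of $S_d$ for some $d<e$. We run the scenario of $(P_d)$ that leaves $P+1$ packets of $f$ waiting at $d$, and then make all servers before $e$ transparent. In both situations, $P+1$ packets reach $q$ at the same instant, and at most one of them starts transmission.

(b) $S\supseteq X_e$. By Lemma~\ref{lem:closure}, $S$ is not closed. With $\sigma=\sigma(S)$, some queue $j$ in $H\coloneqq\N\setminus S$ therefore satisfies
\[
\Delta\coloneqq\rho_jc_S-a_j\sigma>0 .
\]
All flows in the queues of $H$ stream small packets for a time $\tau$. Let $D_k$ be the amount that queue $k$ transmits in this time, and let $Q_k$ be its final backlog. Since $D_S+D_H\le R\tau$,
\[
Q_H\ge D_S-\sigma R\tau-O(1),\qquad Q_j\ge\rho_jR\tau-D_j-O(1).
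\]
In each complete round, $S$ transmits exactly $c_S$ bits and $j$ at most $a_j$. Hence $a_jD_S\ge c_SD_j-O(1)$, which is also true for $S=\emptyset$. Combining the three inequalities gives
\[
(a_j+c_S)\,Q_H\ge a_jQ_H+c_SQ_j\ge\Delta R\tau-O(1).
\]
For a suitable $\tau=O(P)$, some queue of $H$ thus has $P$ waiting packets.

\emph{Phase 2} turns this backlog into large packets and clears the other queues outside $S$. Call the packets now waiting outside $S$ \emph{old}, and let $n_k$ be their number in queue $k$. Choose $q\notin S$ to maximize $\lceil n_q/w_q\rceil$, and call the maximum $p$. Then $p=\Omega(P)$. Also $p=O(P)$, because all old packets were emitted in Phase~1.

One flow $f$ of $q$ streams large packets, while all other sources are silent. The phase ends when the last old packet starts transmission. This happens within $p$ rounds, hence in time $O(P)$. By then at least $n_q-1$ old packets of $q$ have been transmitted, so the phase lasts at least $(n_q-1)l_q^{\min}/R$. Queue $q$ has had at most $w_qp$ slots, and $n_q>w_q(p-1)$ of them were used by old packets. So fewer than $w_q$ new packets have started. At the end, all waiting packets of $q$ are large, and their number is at least
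\[
\frac{r_f\,(n_q-1)\,l_q^{\min}}{R\,l_q^{\max}}-1-w_q=\Omega(P)-O(1).
\]
No other queue outside $S$ has a waiting packet.

Choose $P=O(N)$ so that this number is at least $N$. Both phases together last $O(N)$, so the nominal server $e$ starts only $O(N)$ packets. For $\kappa$ large enough, every queue in $S$ therefore keeps $N$ of its initial large packets throughout. This justifies our assumption, and the final state is $(S\cup\{q\},N)$-loaded.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:criterion}]
Let $e$ have $n$ queues. The empty state is $(\emptyset,\kappa^nN')$-loaded for every $N'$. At most $n$ applications of Lemma~\ref{lem:step} lead to an $(S,N')$-loaded state with $S\supseteq S_e$. They take time $O(N')$ and emit $O(N')$ packets.

Now let $f$ use a queue of $S_e$, and let it stream large packets for the time $(N'-1)l_f^{\max}/R$. All of them are still waiting at the end, because $N'$ large packets were ahead of them. A suitable $N'=O(N)$ proves $(P_e)$ and completes the induction.

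If $e$ stays nominal, the last of the $N$ packets in $(P_e)$ waits for at least $(N-1)l_f^{\min}/R$. So $f$ is not protected. The unconstrained flows emit $O(N)$ bits in total. Hence the scenario respects the burst $B$ for some $N=\Omega(B)$, which gives the last claim.
\end{proof}

For a single server, this proof uses only the nominal mode. There the criterion is also exact for a constant-rate link.

\begin{cor}[Protecting All Constrained Flows]
\label{cor:all}
Suppose that no queue is shared by a constrained and an unconstrained flow. Let $U_e$ be the set of queues of the unconstrained flows at $e$. Then all constrained flows are protected if and only if
\[
a_j\,\sigma(U_e)\ge\rho_j\,c_{U_e}\qquad\text{for every server $e$ and every queue $j\notin U_e$ of $e$.}
\]
\end{cor}

\begin{proof}
The condition says that every $U_e$ is closed. If it holds, then $X_e=S_e=U_e$ by induction on $e$. Conversely, if all constrained flows are protected, then $S_e=U_e$, and $S_e$ is closed.
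\end{proof}

For any constrained loads below $1$ and any packet size ranges, this condition can be met by raising the weights of the constrained queues.

\section{The Sharp Isolation Threshold}
\label{sec:law}

Corollary~\ref{cor:all} is a collective guarantee, since it needs every constrained queue to have enough weight. We now ask which weight protects a flow regardless of how the other constrained flows are configured.

The \emph{depth} of a server is $1$ if no server precedes it on any route. Otherwise it is one more than the largest depth of a server that does. For $h\ge1$, $0<\rho<1$, $\theta\ge1$, and $c_0>0$, let $\mathfrak N(h,\rho,\theta,c_0)$ be the class of feed-forward networks in which
\begin{itemize}
\item all servers have depth at most $h$ and the same rate $R$;
\item each flow has its own queue and the same weight at all servers of its route, and $l_f^{\max}\le\theta l_f^{\min}$;
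\item at each server, the constrained flows have total load at most $\rho$, and the unconstrained flows satisfy $\sum_f c_f\le c_0$.
\end{itemize}
We identify flows with their queues. A constrained flow has the same tolerance $\lambda_f=Rw_fl_f^{\min}/r_f$ everywhere. Define
\begin{equation}
\label{eq:K}
K_0\coloneqq0,\qquad K_h\coloneqq\max_{\substack{y,z\ge0\\ y+z\le\rho}}\ \frac{1+\theta yK_{h-1}}{(1-z)^{\theta}} .
\end{equation}
The right-hand side is nondecreasing in $K_{h-1}$, so the sequence is nondecreasing.

\begin{thm}[Isolation Threshold]
\label{thm:law}
\leavevmode
\begin{enumerate}
\item In every network of $\mathfrak N(h,\rho,\theta,c_0)$, every constrained flow with $\lambda_f\ge c_0K_h$ is protected.
\item Let $\theta>1$ and $K<K_h$. Some network of $\mathfrak N(h,\rho,\theta,c_0)$ has an unprotected constrained flow $g$ with $\lambda_g>c_0K$.
\item We have $K_1=(1-\rho)^{-\theta}$. If $\theta=1$, then $K_h=K_1$ for all $h\ge1$. In general,
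\[
\begin{array}{ll}
K_h\uparrow\dfrac{1}{1-\theta\rho}\quad(h\to\infty) & \text{if }\theta\rho<1,\\[3mm]
h\le K_h\le hK_1 & \text{if }\theta\rho=1,\\[1mm]
K_1\Lambda^{h-1}\le K_h\le K_1\dfrac{\Lambda^h-1}{\Lambda-1}\quad & \text{if }\theta\rho>1,
\end{array}
\]
where in the last case $\Lambda\coloneqq\left(\dfrac{1-1/\theta}{1-\rho}\right)^{\theta-1}>1$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 1]
We show by induction on the depth $k$ of $e$ that every constrained flow in $S_e$ has tolerance below $c_0K_k$. Theorem~\ref{thm:criterion} then gives the claim.

Let $y$ be the load of the constrained flows in $X_e$, and let $z$ be the load of the flows outside $X_e$. A constrained flow $f\in X_e$ has $\lambda_f<c_0K_{k-1}\le c_0K_k$ by induction, and $c_f\le\theta\lambda_f\rho_f$. Hence $c_{X_e}\le c_0(1+\theta yK_{k-1})$ and $\sigma(X_e)=1-z$. By Lemma~\ref{lem:closure}, every flow in $S_e\setminus X_e$ has tolerance below $c_{X_e}(1-z)^{-\theta}\le c_0K_k$.
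\end{proof}

\begin{proof}[Proof of 2]
We specify a constrained flow by its load and tolerance. It is realized with weight $1$, $l_f^{\min}=\lambda_f\rho_f$, and $b_f=l_f^{\max}=\theta l_f^{\min}$. Thus $c_f=\theta\lambda_f\rho_f$. We prove the following by induction on $h$.

\begin{quote}
For each $K<K_h$ there is a $\lambda>c_0K$ such that, for all sufficiently small $\rho_g>0$, the class contains an in-tree with a flow $g$ of load $\rho_g$ and tolerance $\lambda$ that uses only the root and belongs to $S_{\mathrm{root}}$.
\end{quote}

By continuity, we can choose $K'<K_{h-1}$, $y$, and $z>0$ with
\[
y+z<\rho,\qquad(1+\theta yK')(1-z)^{-\theta}>K,
\]
where $y=0$ if $h=1$ and $y>0$ otherwise. Create a root with one unconstrained flow, for which $c_f=c_0$. If $h>1$, take sufficiently many identical copies of the tree for $h-1$ and $K'$, such that their distinguished flows have total load $y$. Extend these flows to the root. Together with the unconstrained flow they form the set $X$ of the root, and $C_0\coloneqq c_X\ge c_0(1+\theta yK')$.

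Fix $m\ge1$, and fix $\varepsilon>0$ with $(1-\varepsilon)\theta>1$. Put $u\coloneqq(1-z)^{-1/m}$ and $s_k\coloneqq(1-z)u^k$, so that $s_m=1$. Add flows $k=1,\dots,m$ that use only the root, with
\[
\rho_k\coloneqq s_k-s_{k-1},\qquad\lambda_k\coloneqq(1-\varepsilon)\frac{C_{k-1}}{s_{k-1}},\qquad C_k\coloneqq C_{k-1}+c_k .
\]
Their total load is $z$. Add $g$ as flow $m+1$, with any load $\rho_g\le\rho-y-z$ and with tolerance $\lambda=\lambda_{m+1}\coloneqq(1-\varepsilon)C_m$. We have
\[
C_k=C_{k-1}\bigl(1+(1-\varepsilon)\theta(u-1)\bigr)>uC_{k-1},
\]
so $\lambda_1<\dots<\lambda_{m+1}$. For $1\le k\le m+1$,
\begin{equation}
\label{eq:violate}
\lambda_k\,\sigma(X^{k-1})=\lambda_k(s_{k-1}-\rho_g)\le\lambda_ks_{k-1}<C_{k-1}.
\end{equation}
Hence none of $X^0,\dots,X^m$ is closed, and $g\in\cl(X)$. As $m\to\infty$, the tolerance $\lambda$ tends to $(1-\varepsilon)C_0(1-z)^{-(1-\varepsilon)\theta}$. For small $\varepsilon$ and large $m$, it exceeds $c_0K$.
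\end{proof}

\begin{proof}[Proof of 3]
The maximum in \eqref{eq:K} is attained with $y=\rho-z$. With $\sigma=1-\rho$ and $x=1-z$, we have $K_h=G(K_{h-1})$, where
\[
G(K)\coloneqq\max_{\sigma\le x\le1}\ \frac{1+\theta(x-\sigma)K}{x^\theta}.
\]
Clearly $G(0)=\sigma^{-\theta}$. For $\theta=1$, we have $G(1/\sigma)=1/\sigma$. Taking $x=1$ shows that $G(K)\ge1+\theta\rho K$. Bernoulli's inequality gives
\begin{equation}
\label{eq:bern}
1-\theta\rho+\theta(x-\sigma)=1-\theta(1-x)\le x^\theta .
\end{equation}

If $\theta\rho<1$, then \eqref{eq:bern} shows that $G(K^*)\le K^*$ for $K^*=1/(1-\theta\rho)$. So $K_h\le K^*$, and the lower bound on $G$ forces convergence to $K^*$.

If $\theta\rho=1$, the same two bounds give $K+1\le G(K)\le K+K_1$.

If $\theta\rho>1$, the function $\theta(x-\sigma)x^{-\theta}$ is maximal at $x^*=\theta\sigma/(\theta-1)\in(\sigma,1)$. Its value there is $(x^*)^{1-\theta}=\Lambda>1$. Hence $\Lambda K\le G(K)\le\Lambda K+K_1$, and the bounds follow by iteration.
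\end{proof}

The networks in Part~2 have routes of at most two hops. Since the inequalities used are strict, we may perturb all $a_f$ to rational multiples of $c_0/\theta$. All flows can then be given common packet size bounds and integer weights.

Part~1 uses the scheduler only through Lemma~\ref{lem:fair}, and the additive constant there affects only latencies. It therefore holds for bandwidth-sharing policies with $\theta=1$, taking $a_f=c_f$ as the weight. Under GPS or DRR, the rule $\lambda_f\ge c_0/(1-\rho)$ thus protects each flow that obeys it. Under (I)WRR it suffices when all constrained flows obey it, by Corollary~\ref{cor:all}. A flow that cannot rely on the others needs $c_0K_h$.

The proof of Theorem~\ref{thm:criterion} used transparent servers. The threshold does not depend on them.

\begin{prop}[Constant-Rate Servers]
\label{prop:const}
In the networks constructed for Theorem~\ref{thm:law}.2, the worst-case delay of $g$ is infinite even if all servers are always nominal.
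\end{prop}

\begin{proof}
We show by induction on $h$ that, for each $N$, there is a finite scenario in which the output of $g$ consists of two parts. The \emph{prefix} has arrival curve $\gamma_{r_g,b'}$, with $b'$ independent of $N$. It is followed by a \emph{train} of at least $N$ large packets, which all wait at the root at one time and then leave back to back. This implies the claim.

First we load the set $X$ of the root. For $h=1$, the unconstrained flow does this directly. For $h>1$, we run the same scenario in all copies, with trains of length $N_1$. The prefixes have total load $y<1$, so the root holds $O(1)$ packets when the trains begin. From then on, its unconstrained flow keeps a long queue of large packets. The train of a flow $f$ arrives at rate $R$ and is served at rate at most $Rc_f/(c_f+c_0)$, up to $O(1)$ bits. For large $N_1$, each queue of $X$ therefore has $\Omega(N_1)$ waiting packets, all large, when the trains end. The copies send nothing further to the root.

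Next we keep $g$ silent. By \eqref{eq:violate}, the closure of $X$ still contains flows $1,\dots,m$ when $g$ is removed. Case (b) and Phase~2 of Lemma~\ref{lem:step} involve only these local flows and the nominal root. They provide all queues other than $g$ with as many large packets as we wish, if $N_1$ is large enough.

Now $g$ streams small packets for a time $\tau$. It then streams large packets until its last small packet starts transmission, at time $t_1$. This takes time $O(\tau)$, and we choose $N_1$ so that the other queues do not run out of large packets. Each round then lasts at least $C_m/R$. Up to $O(1)$ bits on any interval, $g$ is thus served at rate at most $Ra_g/C_m<r_g$. Its output so far is a valid prefix. Moreover, $\Omega(\tau)$ small packets are waiting when $g$ changes its packet size. Serving them takes time $\Omega(\tau)$, so $\Omega(\tau)$ large packets of $g$ are waiting at $t_1$.

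Finally, for every other flow at the root, we delete from the scenario all packets that follow its oldest packet waiting there at $t_1$. Queues are FIFO, and decisions depend only on which queues are empty. So the retained packets leave the copies at the same times as before, and the schedule of the root up to $t_1$ is unchanged. After the current transmission and one more round, only packets of $g$ remain. For large $\tau$, they form the required train.
\end{proof}

\begin{cor}[Optimality of the Correction Factor]
\label{cor:sharp}
Let $\theta>1$, $0<z<1$, and $\eta>0$. There are a constant-rate server, a set $M$ with $\rho_H=z$, and a queue $i\in M$ for which $(1+\eta)$ times the curve \eqref{eq:curve} is not a service curve, however much latency is added.
\end{cor}

\begin{proof}
Take the construction for $h=1$ with this $z$. Let $i=g$, and let $M$ consist of $g$ and the unconstrained flow. The rate of \eqref{eq:curve} is
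\[
\frac{Ra_g(1-z)^\theta}{c_0+c_g}=r_g\,\frac{\lambda(1-z)^\theta}{c_0+c_g}.
\]
The last fraction is arbitrarily close to $1$ if $\varepsilon$ is small, $m$ is large, and $\rho_g$ is small. A service curve with $1+\eta$ times this rate would bound the delay of $g$, contradicting Proposition~\ref{prop:const}.
\end{proof}

\section{Numerical Evaluation}
\label{sec:num}

All numbers in this section are evaluations of the formulas above.

\subsection{Comparison to the GPS formula}

Consider one constant-rate server with three flows of weight $1$ and packets of $500$ to $1500$ bytes. Flow $0$ has rate $R/100$ and burst $B$. Flows $1$ and $2$ have rates $R/4$ and $R/6$, and bursts of $1500$ bytes. The utilization is below $0.43$. For flow $2$, the term \eqref{eq:cns} with $M=\{0,2\}$ has rate $3R/16>R/6$. It predicts a delay bound independent of $B$.

We apply Theorem~\ref{thm:criterion} with flow $0$ as the unconstrained flow. In units of $500$ bytes, $c_j=3$, $\lambda_1=4$, and $\lambda_2=6$. The set $\{0\}$ is not closed because $4\cdot\frac7{12}<3$. The set $\{0,1\}$ is not closed because $6\cdot\frac56<6$. So the worst-case delay of flow $2$ is $\Omega(B)$.

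If we double the weight of flow $1$, then $\{0\}$ becomes closed, since $6\cdot\frac7{12}\ge3$. Flow $2$ is thus protected by giving more weight to a competitor.

\subsection{Impact of packet sizes and network depth}

Table~\ref{tab:K} shows $K_h$ for $\rho=0.7$. The last row has the packet sizes used in the experiments of \cite{CNS22}. There, a flow that cannot rely on the configuration of the others needs about $7$ times the GPS weight at one server, and about $250$ times at depth $4$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|l|}
\hline
$\theta$ & $K_1$ & $K_2$ & $K_3$ & $K_4$ & Behavior for large $h$\\ \hline
$1$ & 3.3 & 3.3 & 3.3 & 3.3 & constant\\
$1.25$ & 4.5 & 5.1 & 5.5 & 5.9 & converges to $8$\\
$2$ & 11 & 22 & 39 & 68 & $\Lambda\approx1.67$\\
$1500/576$ & 23 & 80 & 260 & 832 & $\Lambda\approx3.17$\\ \hline
\end{tabular}
\caption{The isolation threshold for $\rho=0.7$ (rounded).}
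\label{tab:K}
\end{table}

\subsection{Number of affected flows under equal weights}

The cascade also occurs without unequal weights. Consider one server with per-flow queues of weight $1$, common packet size bounds of ratio $\theta>1$, one unconstrained flow, and constrained load at most $\rho$. The largest possible number of unprotected constrained flows is the largest $m$ with
\begin{equation}
\label{eq:prod}
\prod_{k=1}^m\left(1+\frac1{\theta k}\right)<\frac1{1-\rho}.
\end{equation}
Indeed, in the notation of Lemma~\ref{lem:closure}, the set $X^{k-1}$ fails to be closed exactly when $\sigma_k>\sigma_{k-1}(1+1/(\theta k))$. As $\sigma_0\ge1-\rho$ and $\sigma_m\le1$, condition \eqref{eq:prod} is necessary. Conversely, choose $\theta'\in(1,\theta)$ for which \eqref{eq:prod} still holds. Define $m$ loads $\rho_k=\sigma_k-\sigma_{k-1}$ by $\sigma_m=1$ and $\sigma_k=\sigma_{k-1}(1+1/(\theta'k))$. They decrease in $k$ and sum to less than $\rho$, and all $m$ flows enter the closure.

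The product is at most $(\mathrm{e}m)^{1/\theta}$, so every $m<(1-\rho)^{-\theta}/\mathrm{e}$ is possible. For packets of $64$ to $1500$ bytes and $\rho=0.3$, one unconstrained flow can leave more than $1500$ constrained flows unprotected. With constant packet sizes at the same load, it can do so to none.

\section{Conclusion}
\label{sec:concl}

We have characterized the flows with finite worst-case delay in feed-forward (I)WRR networks with rate-latency servers and token-bucket or unconstrained sources. If unconstrained traffic has its own queues, suitable weights protect all constrained flows at any constrained load below one. The guarantee that a flow obtains from its own weight alone is much weaker than under GPS. The packet size ratio enters as an exponent of $1-\rho$, and for $\theta\rho>1$ the worst-case loss is multiplied at every level of the network.

Our criterion decides whether a delay is finite but does not give its exact value. The constant in the $\Omega(B)$ lower bound may shrink with every step of a cascade, so long cascades may need very large bursts. It would be useful to know the exact trade-off between burst size and delay in networks. Another natural question is whether the criterion extends to networks with cyclic dependencies.

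\end{document}
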